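\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\cA}{\mathcal A}
\newcommand{\fA}{\mathfrak A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\R}{\mathbb R}
\newcommand{\DOS}{\mathrm{DOS}}
\newcommand{\SRG}{\mathrm{SRG}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{One Primal-Dual Step per Sample Attains the Statistical Rate for Policy Learning with Well-Posed SDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}
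\maketitle

\begin{abstract}
Wang, Zhao and D\"orfler proposed to learn a controller for an unknown linear system by applying one primal-dual step per sample to a data-driven semidefinite program (SDP). Their tracking theorem is local, covers a finite horizon, and needs strict complementarity and nondegeneracy. We show that nondegeneracy fails for $\mathcal H_\infty$ synthesis on an open set of plants, and that neither condition is needed to reach the statistical rate. Suppose that the SDP of the true plant is strictly feasible with a nonempty bounded solution set, the noise is Gaussian, and the sample covariance of the data stays bounded and uniformly positive definite. Then, from any initialization, the objective error and KKT residual of the last iterate are $O_p(t^{-1/2})$, and $O(\sqrt{\log\log t/t})$ almost surely. For LQR and $\mathcal H_\infty$ control of a controllable plant with positive definite weights, we also remove the hypothesis on the data by adding two safeguards. They need no prior knowledge and almost surely act only finitely often. The method then stabilizes the plant without an initial stabilizing gain, and the true cost gap is $O_p(t^{-1/2})$ for $\mathcal H_\infty$ control and $O_p(1/t)$ for LQR. A scalar family shows that no learner with bounded average state energy can improve the $\mathcal H_\infty$ rate.
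\end{abstract}

\section{Introduction}

Many feedback design problems for linear systems are SDPs. When the plant is unknown, the coefficients of the SDP come from measurements and change with every sample. An inexpensive response is to perform a single solver iteration per sample and apply the resulting gain at once. The solver then never finishes any of the problems it is given. This paper asks whether that costs anything in the rate at which the policy is learned.

\subsection{Literature review}

Data-dependent matrix inequalities give controllers from a batch of measurements \cite{depersis}. For the LQR, one policy gradient step per sample suffices to adapt a stabilizing gain \cite{deepo,pgac}, and the cost gap of certainty equivalence is quadratic in the model error \cite{mania}. Classical adaptive control obtains almost sure stability from weighted least squares and probing, with the design equations solved exactly at each step \cite{guo}.

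Our starting point is the method of Wang, Zhao and D\"orfler \cite{wzd}, which takes one step of the alternating direction method of multipliers (ADMM) per sample. Their main result \cite[Theorem~1]{wzd} bounds the objective error by a geometric transient, a discounted sum of coefficient changes, and the current coefficient error. It assumes a start near the solution, small changes, and strict complementarity and primal-dual nondegeneracy of all the SDPs involved. Its constants depend on the horizon, and closed-loop stability is assumed when the data terms are converted into rates. Their global ergodic bound \cite[Theorem~2]{wzd} keeps the regularity conditions and does not tend to zero: for changes of size $1/t$ it grows like $\log t$.

On a fixed SDP, ADMM converges locally linearly under nondegeneracy \cite{han} or strict complementarity \cite{kang,ding}. Jiang \cite{jiang} characterizes uniform local linear convergence of a related method by metric subregularity and gives an SDP on which it fails. Without regularity, the residual on a fixed problem is $O(t^{-1/2})$ \cite{davis}. For time-varying averaged operators, the bounds in \cite{simonetto,dallanese,bastianello} either concern averaged residuals or use contraction or subregularity.

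Three other lines of work are close. Misspecified optimization \cite{aybat,ahmadi} learns a parameter while optimizing, with guarantees expressed through the size of the learning errors. Stochastic fixed-point iterations \cite{bravo,cortild,tamizholi} have last-iterate bounds when fresh noise enters each evaluation and is damped by the step size. Martingale inequalities certify splitting methods built from a fixed sample in \cite{martin}. In our setting the step is not damped, and the operator itself is re-estimated from data that the iterates generate.

\subsection{Contributions}

We call an SDP \emph{well posed} if it is strictly feasible and its solution set is nonempty and bounded. All stochastic statements assume Gaussian noise.

\begin{itemize}
\item Our main result, Theorem~\ref{th:rate}, applies to the unmodified method of \cite{wzd}. If the true SDP is well posed and the data are persistently exciting with bounded sample covariance, the last iterate has error $O_p(t^{-1/2})$ from any initialization. No complementarity, nondegeneracy, uniqueness or error bound is assumed. We also prove a sub-Gaussian tail bound and an iterated-logarithm bound. The proof uses the martingale structure of the coefficient changes, and not only their size.

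\item Theorem~\ref{th:loop} proves stability and excitation for a safeguarded version of the method. It requires a controllable plant and a well-posed SDP whose solutions yield optimal stabilizing gains (Assumption~\ref{ass:policy}). It covers LQR and $\mathcal H_\infty$ control with positive definite weights and bounds the true cost of the applied gain.

\item Nondegeneracy fails for $\mathcal H_\infty$ synthesis on an open set of plants (Proposition~\ref{prop:degenerate}), so the results of \cite{wzd} do not apply there. The rate $t^{-1/2}$ for the $\mathcal H_\infty$ cost is optimal among learners with bounded average state energy, already for scalar plants (Proposition~\ref{prop:lower}).

\item Under nondegeneracy, the bound of \cite[Theorem~1]{wzd} holds with no warm start, no restriction on the size of the changes, no strict complementarity, and constants independent of the horizon (Theorem~\ref{th:det}(b)). This part combines a boundedness estimate with standard error-bound arguments.
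\end{itemize}

Sections~\ref{sec:formulation} and~\ref{sec:algorithm} describe the problem and the algorithm. Section~\ref{sec:analysis} states the general results, and Section~\ref{sec:examples} applies them to LQR and $\mathcal H_\infty$ control. The Appendix contains the proofs.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. The space $\mathbb S$ consists of the symmetric matrices with a fixed block-diagonal structure, $\mathbb S_+$ is its positive semidefinite cone, and $\Pi$ is the projection onto $\mathbb S_+$. We set $|H|:=\Pi(H)+\Pi(-H)$. The adjoint of a linear map $\cA$ is $\cA^\top$. The statement ``$Y_t=O_p(a_t)$ on an event $\Omega$'' means that $\mathbf 1_\Omega Y_t/a_t$ is bounded in probability. The constant $C$ may change from line to line.

\section{Problem Formulation}\label{sec:formulation}

The plant is
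\begin{equation}\label{eq:plant}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\R^n,\quad u_t\in\R^m,
\end{equation}
with $\theta^*:=[B\ \ A]$ unknown. A gain $K$ is stabilizing if $A_K:=A+BK$ is Schur stable. The input is $u_t=K_tx_t+\eta_te_t$, where $\eta_t\ge1$ is a scale that equals one in \cite{wzd}. As in that paper, $w_t\sim\mathcal N(0,I_n)$ and $e_t\sim\mathcal N(0,I_m)$ are independent white sequences.

For a linear map $\cA:\R^N\to\mathbb S$, consider
\begin{equation}\label{eq:sdp}
\min_z\ c^\top z\quad\text{subject to}\quad \cA z-b\succeq0 .
\end{equation}
A KKT point is a triple $(z,s,\lambda)$ with $\cA z-b=s$, $\cA^\top\lambda=c$, $s,\lambda\succeq0$ and $\ip s\lambda=0$. A design problem consists of an affine family $\theta\mapsto\cA(\theta)$ and a map $\cM$ that recovers a gain from $z$. The true problem has $\cA_*:=\cA(\theta^*)$, optimal value $f^*$ and solution set $\cZ^*$.

\subsection{Indirect Data-Driven SDP}

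Define
\begin{equation}\label{eq:ls}
\phi_k:=\frac1{\eta_k}\begin{bmatrix}u_k\\x_k\end{bmatrix},\qquad
V_t:=\sum_{k<t}\phi_k\phi_k^\top,\qquad \Phi_t:=\frac{V_t}t,\qquad
\theta_t:=\Big(\sum_{k<t}\frac{x_{k+1}}{\eta_k}\phi_k^\top\Big)V_t^{-1}.
\end{equation}
For $\eta_k\equiv1$ this is ordinary least squares. The samples with $k\le t_0$ are offline data. They have $\eta_k=1$, are treated as deterministic, and are arbitrary subject to $V_{t_0+1}\succ0$. The indirect SDP at time $t$ is \eqref{eq:sdp} with $\cA_t:=\cA(\theta_t)$. Following \cite{wzd}, the Difference-of-Signal and the Sim-to-Real Gap are
\[
\DOS_t:=\|\cA_t-\cA_{t-1}\|,\qquad \SRG_t:=\|\cA_t-\cA_*\| .
\]

\subsection{Direct Data-Driven SDP}

In the usual state-feedback SDPs the plant enters through $BY+A\Sigma$, where $\Sigma=\Sigma^\top$ and $Y$ are components of $z$. The direct formulation substitutes $[Y^\top\ \Sigma]^\top=\Phi_tG$, with $G$ ranging over the matrices for which $\Sigma$ is symmetric. The estimate then appears only through the sample covariance $\theta_t\Phi_t$. Since $\Phi_t$ is invertible, this is a bijective linear change of the variable in the $z$-update below. It leaves $s_t$, $\lambda_t$ and $K_t$ unchanged, so it suffices to analyze the indirect form.

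\section{Data-Enabled Primal-Dual Algorithm}\label{sec:algorithm}

\begin{algorithm}[ht]
\caption{One primal-dual step per sample}\label{alg}
\begin{algorithmic}[1]
\State Choose $\rho>0$ and any $H_{t_0}\in\mathbb S$. Set $s_{t_0}=\Pi(H_{t_0})$ and $\lambda_{t_0}=\rho\Pi(-H_{t_0})$.
\For{$t=t_0+1,t_0+2,\dots$}
\State $z_t=\arg\min_z\ c^\top z+\frac\rho2\|s_{t-1}-(\cA_tz-b)+\lambda_{t-1}/\rho\|^2$.
\State $H_t=\cA_tz_t-b-\lambda_{t-1}/\rho$, \quad $s_t=\Pi(H_t)$, \quad $\lambda_t=\rho(s_t-H_t)$.
\State Set $K_t$ and $\eta_t$, apply $u_t=K_tx_t+\eta_te_t$, observe $x_{t+1}$, and update \eqref{eq:ls}.
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} has two modes, which differ in \textbf{Step 5}. In both, $K_t=0$ if $\cM(z_t)$ is undefined.

\textbf{Plain mode.} Set $K_t=\cM(z_t)$ and $\eta_t=1$. This is the method of \cite{wzd} with an arbitrary initialization.\footnote{We use the sign of the multiplier update given in the appendix of \cite{wzd}. Their Algorithm~1 is printed with the opposite sign. An arbitrary initial pair $(s,\lambda)$ takes the form in our Step 1 after one iteration.}

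\textbf{Safeguarded mode.} Fix any $\ell_0\ge1$, let $\ell_t:=\ell_0+\log t$, and set
\begin{equation}\label{eq:guard}
K_t=\begin{cases}\cM(z_t)&\text{if }\|\cM(z_t)\|_2\le\ell_t,\\0&\text{otherwise,}\end{cases}
\qquad \eta_t=\max\Big\{1,\frac{\|x_t\|}{\ell_t}\Big\}.
\end{equation}
When the state is large, the second rule strengthens the probing and reduces the weight of the sample. Such normalization is a classical device of adaptive control \cite{goodwin}.

We measure the last iterate against the \emph{true} SDP by
\begin{equation}\label{eq:error}
\cE_t:=|c^\top z_t-f^*|+\|\cA_*z_t-b-s_{t-1}\|+\|\cA_*^\top\lambda_{t-1}-c\| .
\end{equation}
The remaining KKT conditions hold exactly, since $s_{t-1},\lambda_{t-1}\succeq0$ and $\lambda_{t-1}s_{t-1}=0$. In particular $\cA_*z_t-b\succeq-\cE_tI$, so $\cE_t$ also bounds the violation of the true constraints.

\section{Convergence Analysis}\label{sec:analysis}

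\begin{definition}
A map $\cA$ is \emph{well posed} if \eqref{eq:sdp} is strictly feasible and has a nonempty bounded solution set. It is \emph{regular} if, in addition,
\begin{equation}\label{eq:kktmap}
F_\cA(z,s,\lambda):=\big(\cA z-b-s,\ \cA^\top\lambda-c,\ s-\Pi(s-\lambda)\big)
\end{equation}
has a Lipschitz local inverse around a KKT point.
\end{definition}

For injective $\cA$, primal-dual nondegeneracy at a KKT point implies strict feasibility and uniqueness of the solution \cite{aho}. It also gives the Lipschitz inverse \cite[Theorem~18]{chan}. Every map allowed by \cite[Assumptions~2 and~3]{wzd} is therefore regular. Our standing assumption is weaker, and its condition on the SDP concerns only the true plant.

\begin{assumption}[Well-Posedness]\label{ass:wp}
The map $\cA(\theta)$ is injective for every $\theta$, and $\cA_*$ is well posed.
\end{assumption}

Injectivity makes Step 3 well defined. Let $\Delta_t:=H_t-H_{t-1}$. The first part of the next lemma is the familiar Douglas--Rachford form of ADMM. The second part shows that the iterates stay bounded however fast the SDP changes.

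\begin{lemma}[Boundedness]\label{lem:bounded}
Let Assumption~\ref{ass:wp} hold.
\begin{enumerate}
\item[(a)] We have $H_t=\cT_{\cA_t}(H_{t-1})$, where
\begin{equation}\label{eq:T}
\cT_\cA(H)=\tfrac12\big(H+(2P_\cA-I)|H|\big)+g_\cA .
\end{equation}
Here $P_\cA$ is the orthogonal projector onto the range of $\cA$, and $P_\cA$ and $g_\cA$ are smooth functions of the injective map $\cA$. Each $\cT_\cA$ is firmly nonexpansive.
\item[(b)] The well-posed maps are injective and form an open set. For every compact set $\fA$ of such maps and every $L>0$ there are constants $r$ and $C$ with the following property. If $t>t_1$, $\|H_{t_1}\|\le L$ and $\cA_k\in\fA$ for $t_1<k\le t$, then
\[
\max_{t_1\le k\le t}\|H_k\|\le r,\qquad \|z_t\|\le C,\qquad \cE_t\le C(\|\Delta_t\|+\SRG_t).
\]
\end{enumerate}
\end{lemma}

It remains to bound $\Delta_t$. A degenerate SDP can have solutions that jump under small changes of the data, so we avoid distances to solutions. We use instead a time-weighted combination of residual and position, similar in form to the potentials used for anchored iterations \cite{lieder}.

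\begin{lemma}[Weighted Residual]\label{lem:key}
Let Assumption~\ref{ass:wp} hold. For $t>t_1\ge t_0$ define
\begin{align*}
M_t&:=(t-t_1)\Delta_t-H_{t-1},\\
N_t&:=(t+1-t_1)\big(\cT_{\cA_t}(H_t)-H_t\big)-H_t,\\
\xi_t&:=\cT_{\cA_{t+1}}(H_t)-\cT_{\cA_t}(H_t).
\end{align*}
Then
\begin{equation}\label{eq:key}
M_{t+1}=N_t+(t+1-t_1)\xi_t,\qquad \|N_t\|^2\le\|M_t\|^2+\|H_t\|^2 .
\end{equation}
\end{lemma}

\subsection{Global Deterministic Tracking}

\begin{theorem}\label{th:det}
Let Assumption~\ref{ass:wp} hold, let $\fA$ be a compact set of well-posed maps, and let $L>0$. There are constants $C$ and $\sigma\in(0,1)$ such that, for every sequence $\cA_t\in\fA$, every start with $\|H_{t_0}\|\le L$ and every $t>t_0$, the following hold.
\begin{enumerate}
\item[(a)] For each integer $1\le h\le t-t_0$,
\[
\cE_t\le C\Big(\frac1{\sqrt h}+\sum_{k=t-h+2}^t\DOS_k+\SRG_t\Big).
\]
\item[(b)] If every map in $\fA$ is regular, then
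\[
\cE_t\le C\Big(\sigma^{t-t_0}+\sum_{k=t_0+2}^t\sigma^{t-k}\DOS_k+\SRG_t\Big).
\]
\end{enumerate}
\end{theorem}

Part (b) contains the bound of \cite[Theorem~1]{wzd}. The proof is unchanged if, as in their direct case, $\cA_*$ is replaced by a time-dependent map in $\fA$ with optimal value $f^*$.

Part (a) gives convergence without regularity. With the typical sizes $\DOS_t\asymp1/t$ and $\SRG_t\asymp t^{-1/2}$, however, the best choice of $h$ yields only $t^{-1/3}$. The next subsection closes this gap.

\subsection{The Statistical Rate without Regularity}

The data are persistently exciting with bounded covariance on the event
\[
\Omega_{\rm PE}:=\Big\{\liminf_{t\to\infty}\lambda_{\min}(\Phi_t)>0,\quad \limsup_{t\to\infty}\lambda_{\max}(\Phi_t)<\infty\Big\}.
\]
By Lemma~\ref{lem:bounded}, we can fix a closed ball $\Theta$ of positive radius, centered at $\theta^*$, on which $\cA(\theta)$ is well posed. For $t_1>t_0$ and $L\ge1$, let $\tau=\tau(t_1,L)$ be the first $t\ge t_1$ at which one of the conditions
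\begin{equation}\label{eq:tau}
\theta_t\in\Theta,\qquad L^{-1}I\preceq\Phi_t\preceq LI,\qquad \|H_{t_1}\|\le L
\end{equation}
fails, with $\tau=\infty$ if none ever does.

\begin{theorem}\label{th:rate}
Let Assumption~\ref{ass:wp} hold, and run Algorithm~\ref{alg} in either mode with any $\rho>0$ and any $H_{t_0}$.
\begin{enumerate}
\item[(a)] For each $t_1$ and $L$ there is a constant $C$ such that, for all $T>t_1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:tail}
\cE_t\le\frac{C\sqrt{T\log(2/\delta)}}{t-t_1}\qquad\text{for all }t_1<t\le T\text{ with }t<\tau .
\end{equation}
\item[(b)] On $\Omega_{\rm PE}$,
\[
\cE_t=O_p\big(t^{-1/2}\big)\qquad\text{and, almost surely,}\qquad \cE_t=O\Big(\sqrt{\frac{\log\log t}t}\Big).
\]
\end{enumerate}
\end{theorem}

These are the rates of the least-squares estimate itself. The reason is visible in \eqref{eq:T} and \eqref{eq:key}. The operator is nonsmooth in $H$ but smooth in the data. Hence $(t+1-t_1)\xi_t$ is, to leading order, a martingale difference of size one. By \eqref{eq:key}, the solver adds at most a constant to $\|M_t\|^2$ in each step. Thus $M_t$ grows no faster than a random walk, and $\Delta_t$ is at most of order $t^{-1/2}$.

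\subsection{Closed-Loop Guarantees}

Let $J(K)$ be the cost of a gain on the true plant. The following assumption says that the SDP encodes the minimization of $J$.

\begin{assumption}[Policy Recovery]\label{ass:policy}
The cost $J$ is locally Lipschitz on the stabilizing gains and has infimum $f^*$. On an open set $\mathcal U\supset\cZ^*$, the map $\cM$ is locally Lipschitz and its values are stabilizing. Moreover, $J(\cM(z))\le c^\top z$ for all $z\in\mathcal U$ with $\cA_*z-b\succeq0$.
\end{assumption}

\begin{lemma}[True Cost]\label{lem:cost}
Let Assumptions~\ref{ass:wp} and~\ref{ass:policy} hold. Consider a run, in either mode, on which $z_t$ is bounded and $\cE_t\to0$. For all large $t$, the gain $K_t$ equals $\cM(z_t)$, lies in a fixed compact set of stabilizing gains, and satisfies $0\le J(K_t)-f^*\le C\cE_t$.
\end{lemma}

On $\Omega_{\rm PE}$, the rates of Theorem~\ref{th:rate}(b) therefore apply to $J(K_t)-f^*$. In the safeguarded mode this event has probability one.

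\begin{theorem}\label{th:loop}
Let Assumptions~\ref{ass:wp} and~\ref{ass:policy} hold and let $(A,B)$ be controllable. Run Algorithm~\ref{alg} in the safeguarded mode, with any $\rho>0$, $\ell_0\ge1$ and $H_{t_0}$, any initial state, and any offline data with $V_{t_0+1}\succ0$. Then, almost surely:
\begin{enumerate}
\item[(a)] for all large $t$, $\eta_t=1$ and $K_t=\cM(z_t)$ is stabilizing;
\item[(b)] $\|x_t\|=O(\sqrt{\log t})$ and $\Omega_{\rm PE}$ occurs;
\item[(c)] $\cE_t$ and $J(K_t)-f^*$ are $O(\sqrt{\log\log t/t})$.
\end{enumerate}
Both quantities in (c) are also $O_p(t^{-1/2})$.
\end{theorem}

The early gains may be destabilizing and the early SDPs may be infeasible. The theorem is asymptotic and gives no bound on this transient. It also does not assert that $K_t$ converges, since the optimal gain need not be unique.

\section{Applications}\label{sec:examples}

Throughout this section the weights satisfy $Q\succ0$ and $R\succ0$, and $J(K)=\infty$ for gains that are not stabilizing.

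\subsection{The LQR Problem}

Here $J(K)=\mathrm{Tr}[(Q+K^\top RK)\Sigma_K]$ with $\Sigma_K=I+A_K\Sigma_KA_K^\top$. The SDP is
\begin{equation}\label{eq:lqr}
\min_{\Sigma,Y,W}\ \mathrm{Tr}(Q\Sigma)+\mathrm{Tr}(RW)\quad\text{subject to}\quad
\begin{bmatrix}\Sigma-I&A\Sigma+BY\\\star&\Sigma\end{bmatrix}\succeq0,\quad
\begin{bmatrix}W&Y\\\star&\Sigma\end{bmatrix}\succeq0,
\end{equation}
with $\cM=Y\Sigma^{-1}$.

\begin{corollary}\label{cor:lqr}
If $(A,B)$ is stabilizable, then \eqref{eq:lqr} satisfies Assumptions~\ref{ass:wp} and~\ref{ass:policy}. On $\Omega_{\rm PE}$, in either mode, $J(K_t)-f^*$ is $O_p(1/t)$ and almost surely $O(\log\log t/t)$. For a controllable plant in the safeguarded mode, $\mathbb P(\Omega_{\rm PE})=1$.
\end{corollary}

This is the square of the rate that \cite{wzd} gives for the SDP objective. It matches the order obtained by solving the certainty-equivalent problem exactly \cite{mania}.

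\subsection{Online $\mathcal H_\infty$ Control}

Here $J(K)=\max_{|\zeta|=1}\|G_K(\zeta)\|_2$, where $G_K(\zeta)=\left[\begin{smallmatrix}\sqrt Q\\ \sqrt RK\end{smallmatrix}\right](\zeta I-A_K)^{-1}$. The SDP is
\begin{equation}\label{eq:hinf}
\min_{X,Y,\gamma}\ \gamma\quad\text{subject to}\quad
\begin{bmatrix}
X&\star&\star&\star&0\\
AX+BY&X&0&0&I\\
\sqrt QX&0&\gamma I&0&0\\
\sqrt RY&0&0&\gamma I&0\\
0&I&0&0&\gamma I
\end{bmatrix}\succeq0,
\end{equation}
with $\cM=YX^{-1}$.

\begin{corollary}\label{cor:hinf}
If $(A,B)$ is stabilizable, then \eqref{eq:hinf} satisfies Assumptions~\ref{ass:wp} and~\ref{ass:policy}. On $\Omega_{\rm PE}$, in either mode, $J(K_t)-f^*$ is $O_p(t^{-1/2})$ and almost surely $O(\sqrt{\log\log t/t})$. For a controllable plant in the safeguarded mode, $\mathbb P(\Omega_{\rm PE})=1$.
\end{corollary}

Nondegeneracy is generic among all SDPs \cite{aho}, which is the justification offered in \cite{wzd}. It is not generic within the structured family \eqref{eq:hinf}.

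\begin{proposition}\label{prop:degenerate}
Let $n=m=2$ and $Q=R=I$. For all $(A,B)$ in an open neighborhood of $\big(\mathrm{diag}(\frac12,0),\mathrm{diag}(\frac14,1)\big)$, the plant is controllable and \eqref{eq:hinf} has infinitely many solutions. In particular, primal-dual nondegeneracy fails.
\end{proposition}

Finally, more computation per sample cannot improve the rate in Corollary~\ref{cor:hinf}. The proof adapts the classical argument that superefficiency occurs only on null sets \cite{bahadur}.

\begin{proposition}\label{prop:lower}
Consider $\mathcal H_\infty$ control of $x_{t+1}=ax_t+u_t+w_t$ with $x_0=0$ and $Q=R=1$. Fix any causal, possibly randomized rule, not depending on $a$, that chooses $u_t$ and $K_t$ from $x_0,\dots,x_t$. The set of $a\in\R$ for which
\[
\frac1t\sum_{k<t}x_k^2=O_p(1)\qquad\text{and}\qquad \sqrt t\,\big(J(K_t)-f^*\big)\to0\ \text{ in probability}
\]
has Lebesgue measure zero.
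\end{proposition}

\section{Conclusion}

With Gaussian noise and persistently exciting data of bounded covariance, one ADMM step per sample solves a well-posed data-driven SDP at the rate at which the plant is identified. The SDP may be degenerate and the start is arbitrary. For controllable plants, two temporary safeguards turn this into a closed-loop guarantee for LQR and $\mathcal H_\infty$ control. We have not bounded the initial transient, and we do not know whether the plain mode always stabilizes the plant.

\appendix
\section{Proofs}

Let $\cF_t^-$ be generated by $e_k,w_k$ for $t_0<k<t$, and let $\cF_t$ be generated by $\cF_t^-$ and $e_t$. Then $x_t,\theta_t,H_t,K_t,\eta_t$ are $\cF_t^-$-measurable, $\phi_t$ and $V_{t+1}$ are $\cF_t$-measurable, and $w_t$ is independent of $\cF_t$. From \eqref{eq:ls},
\begin{align}
\theta_t-\theta^*&=S_tV_t^{-1},\qquad S_t:=\sum_{k<t}\eta_k^{-1}w_k\phi_k^\top,\label{eq:lserr}\\
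\theta_{t+1}-\theta_t&=\underbrace{\eta_t^{-1}w_t\phi_t^\top V_{t+1}^{-1}}_{=:d_t'}+\underbrace{(\theta^*-\theta_t)\phi_t\phi_t^\top V_{t+1}^{-1}}_{=:d_t''}.\label{eq:lsrec}
\end{align}
We use the martingale strong law in the following form. If $a_k$ is $\cF_k$-measurable, then
\begin{equation}\label{eq:slln}
\sum_{k<t}w_ka_k^\top=o(t)\quad\text{almost surely on the event}\quad\Big\{\sum_{k<t}\|a_k\|^2=O(t)\Big\}.
\end{equation}
Indeed, $\sum_k\|a_k\|^2/k^2<\infty$ on that event, so martingale convergence and Kronecker's lemma apply. The same holds for $e_k$ with $\cF_k^-$-measurable $a_k$.

\subsection{Proof of Lemma~\ref{lem:bounded}}

\begin{proof}
(a) Consider one step from $H$ with map $\cA$. Put $s=\Pi(H)$ and $y=\Pi(-H)=\lambda/\rho$, so that $H=s-y$ and $\ip sy=0$. Step 3 gives
\begin{equation}\label{eq:z}
z=(\cA^\top\cA)^{-1}\big(\cA^\top(b+|H|)-c/\rho\big).
\end{equation}
The new point is $\cA z-b-y$, and $y=(|H|-H)/2$. This gives \eqref{eq:T} with $g_\cA=(P_\cA-I)b-\cA(\cA^\top\cA)^{-1}c/\rho$. The map $2P_\cA-I$ is orthogonal and $|\cdot|=2\Pi-I$ is nonexpansive, so $\cT_\cA$ is firmly nonexpansive. With $\Delta=\cT_\cA(H)-H$, the same formulas read
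\begin{equation}\label{eq:res}
\cA z-b=s+\Delta,\qquad \rho\cA^\top(y-\Delta)=c .
\end{equation}

(b) Let $\cA$ be well posed. If $\cA d\succeq0$ and $c^\top d\le0$, then $d$ is a recession direction of the solution set, so $d=0$. In particular $\cA$ is injective. Also, $c$ lies in the interior of $\cA^\top\mathbb S_+$, since otherwise separation would give such a $d\ne0$. This interior equals $\cA^\top(\operatorname{int}\mathbb S_+)$ by \cite[Theorem~6.6]{rockafellar}. Hence there are $z^\circ,y^\circ$ with
\[
s^\circ:=\cA z^\circ-b\succ0,\qquad y^\circ\succ0,\qquad \rho\cA^\top y^\circ=c .
\]
Conversely, an injective map with such a pair is well posed, because $c^\top z=\rho\ip{y^\circ}{\cA z-b}+\rho\ip{y^\circ}b$ has compact sublevel sets on the feasible set. For $\cA'$ near $\cA$, we obtain such a pair by keeping $z^\circ$ and adding $\cA'(\cA'^\top\cA')^{-1}(c/\rho-\cA'^\top y^\circ)$ to $y^\circ$. This proves openness. By compactness, there are $a,D>0$ such that each $\cA\in\fA$ has a pair with $s^\circ,y^\circ\succeq aI$ and $\|s^\circ\|^2+\|y^\circ\|^2\le D^2$.

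By \eqref{eq:res}, $s+\Delta-s^\circ$ lies in the range of $\cA$ and $y-\Delta-y^\circ$ lies in the kernel of $\cA^\top$. Their inner product vanishes, which gives
\[
\ip H\Delta+\|\Delta\|^2=-\ip s{y^\circ}-\ip{s^\circ}y+\ip\Delta{s^\circ-y^\circ}+\ip{s^\circ}{y^\circ}.
\]
We have $\ip s{y^\circ}+\ip{s^\circ}y\ge a\,\mathrm{Tr}|H|\ge a\|H\|$ and $2\ip\Delta{s^\circ-y^\circ}-\|\Delta\|^2\le\|s^\circ-y^\circ\|^2$. Expanding $\|H+\Delta\|^2$ therefore yields
\begin{equation}\label{eq:drift}
\|\cT_\cA(H)\|^2\le\|H\|^2-2a\|H\|+D^2\qquad(\cA\in\fA,\ H\in\mathbb S).
\end{equation}
If $\|H\|\ge D^2/(2a)$, the norm does not increase. Otherwise the new norm is at most $D+D^2/(2a)$. So $r=\max\{L,D+D^2/(2a)\}$ bounds the iterates, and \eqref{eq:z} bounds $z_t$.

Let $q_1=\cA_*z_t-b-s_{t-1}$ and $q_2=\cA_*^\top\lambda_{t-1}-c$. By \eqref{eq:res}, $\|q_1\|+\|q_2\|\le C(\|\Delta_t\|+\SRG_t)$. Strict feasibility provides a KKT point $(z^*,s^*,\lambda^*)$ of the true problem. Using first $c=\cA_*^\top\lambda^*$ and then $c=\cA_*^\top\lambda_{t-1}-q_2$, we get
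\begin{align*}
c^\top(z_t-z^*)&=\ip{\lambda^*}{s_{t-1}+q_1-s^*}\ge\ip{\lambda^*}{q_1},\\
c^\top(z_t-z^*)&=\ip{\lambda_{t-1}}{s_{t-1}+q_1-s^*}-q_2^\top(z_t-z^*)\le\ip{\lambda_{t-1}}{q_1}-q_2^\top(z_t-z^*).
\end{align*}
The bound on $\cE_t$ follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}

\begin{proof}
Let $G=\cT_{\cA_t}(H_t)-H_t$ and $j=t+1-t_1$. The identity in \eqref{eq:key} follows from $\Delta_{t+1}=G+\xi_t$. Since $G=\cT_{\cA_t}(H_t)-\cT_{\cA_t}(H_{t-1})$, firm nonexpansiveness gives $\ip G{G-\Delta_t}\le0$. Now $jG=N_t+H_t$ and $j\Delta_t=M_t+H_t$, so $\ip{N_t+H_t}{N_t-M_t}\le0$. Hence
\begin{align*}
\|N_t\|^2-\|M_t\|^2&=2\ip{N_t}{N_t-M_t}-\|N_t-M_t\|^2\\
&\le-2\ip{H_t}{N_t-M_t}-\|N_t-M_t\|^2\le\|H_t\|^2.\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem~\ref{th:det}}

\begin{proof}
Take $r$ from Lemma~\ref{lem:bounded}. By \eqref{eq:T} and compactness,
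\begin{equation}\label{eq:lip}
\|\cT_\cA(H)-\cT_{\cA'}(H)\|\le C\|\cA-\cA'\|\qquad(\cA,\cA'\in\fA,\ \|H\|\le r).
\end{equation}

(a) Apply Lemma~\ref{lem:key} with $t_1=t-h$. Then $\|M_{t_1+1}\|\le3r$, and $\|M_{k+1}\|\le(\|M_k\|^2+r^2)^{1/2}+Ch\,\DOS_{k+1}$ for $t_1<k<t$. The function $x\mapsto(x^2+r^2)^{1/2}$ is increasing and $1$-Lipschitz on $[0,\infty)$, so induction gives
\[
\|M_t\|\le r\sqrt{h+8}+Ch\sum_{k=t-h+2}^t\DOS_k .
\]
Now use $h\|\Delta_t\|\le\|M_t\|+r$ and Lemma~\ref{lem:bounded}(b).

(b) The KKT set is convex, so a regular map has a unique KKT point $\omega^*(\cA)=(z^*,s^*,\lambda^*)$. The point $H^*(\cA)=s^*-\lambda^*/\rho$ is fixed by $\cT_\cA$, and \eqref{eq:drift} gives $\|H^*(\cA)\|\le r$. We claim that, for some $\kappa\ge2$,
\begin{equation}\label{eq:eb}
\|H-H^*(\cA)\|\le\kappa\|\cT_\cA(H)-H\|\qquad(\cA\in\fA,\ \|H\|\le r).
\end{equation}
Associate with $(\cA,H)$ the triple $\omega=(z,\Pi(H),\rho\Pi(-H))$, with $z$ from \eqref{eq:z}. By \eqref{eq:res}, $F_\cA(\omega)=(\Delta,\rho\cA^\top\Delta,0)$. If \eqref{eq:eb} fails for every $\kappa$, there are maps $\cA^j\to\bar\cA\in\fA$ and bounded triples $\omega^j\ne\omega^{*j}:=\omega^*(\cA^j)$ with $\|F_{\cA^j}(\omega^j)\|=o(\|\omega^j-\omega^{*j}\|)$. Both sequences are bounded and their limit points are KKT points of $\bar\cA$, so both converge to $\omega^*(\bar\cA)$. The difference $F_{\bar\cA}-F_{\cA^j}$ is a linear map. The Lipschitz inverse of $F_{\bar\cA}$ therefore gives, for large $j$,
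\[
\|\omega^j-\omega^{*j}\|\le C\|F_{\bar\cA}(\omega^j)-F_{\bar\cA}(\omega^{*j})\|\le C\|F_{\cA^j}(\omega^j)\|+C\|\cA^j-\bar\cA\|\,\|\omega^j-\omega^{*j}\| .
\]
This is a contradiction, and \eqref{eq:eb} follows.

By \eqref{eq:lip} and \eqref{eq:eb}, $\|H^*(\cA)-H^*(\cA')\|\le C\|\cA-\cA'\|$. Let $d_t=\|H_{t-1}-H^*(\cA_t)\|$. Firm nonexpansiveness gives $\|H_t-H^*(\cA_t)\|^2+\|\Delta_t\|^2\le d_t^2$, and \eqref{eq:eb} gives $\|\Delta_t\|\ge d_t/\kappa$. With $\sigma=(1-\kappa^{-2})^{1/2}$ we obtain
\[
d_{t+1}\le\sigma d_t+C\,\DOS_{t+1},\qquad d_{t_0+1}\le2r,\qquad\|\Delta_t\|\le d_t .
\]
Iterating and applying Lemma~\ref{lem:bounded}(b) completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{th:rate}}

We need a maximal inequality for a process that may be rotated and slightly enlarged between martingale steps. The use of a radial exponential test function follows the standard treatment of vector martingales \cite{pinelis}.

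\begin{lemma}\label{lem:conc}
Let $Z_t\in\R^q$ be adapted, start at zero, and satisfy $Z_{t+1}=Z_t'+\zeta_t$. Suppose that $Z_t'$ is $\cF_t$-measurable with $\|Z_t'\|^2\le\|Z_t\|^2+r^2$. Suppose that, given $\cF_t$, the vector $\zeta_t$ is centered Gaussian with covariance at most $v_tI$, where $v_t$ is $\cF_t$-measurable. If $\sum_{t<T}(r^2+v_t)\le\bar v$ for a constant $\bar v>0$, then, with probability at least $1-\delta$,
\[
\max_{t\le T}\|Z_t\|\le C_q\sqrt{\bar v\log(2/\delta)},
\]
where $C_q$ depends only on $q$.
\end{lemma}

\begin{proof}
We may assume $q\ge2$. For $\mu>0$, let $\Psi(x)$ be the average of $e^{\mu\ip ux}$ over unit vectors $u$. It is a nondecreasing function of $\|x\|$, with $\Psi(0)=1$ and $\Psi(x)\ge c_qe^{\mu\|x\|/2}$ for some $c_q>0$. Choose $y\perp Z_t$ with $\|y\|=r$. Then $\|Z_t'\|\le\|Z_t\pm y\|$, and $\cosh x\le e^{x^2/2}$ gives
\[
\Psi(Z_t')\le\tfrac12\big(\Psi(Z_t+y)+\Psi(Z_t-y)\big)\le e^{\mu^2r^2/2}\Psi(Z_t).
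\]
Also $\mathbb E[\Psi(Z_{t+1})\mid\cF_t]\le e^{\mu^2v_t/2}\Psi(Z_t')$. Thus $\Psi(Z_t)\exp(-\frac{\mu^2}2\sum_{k<t}(r^2+v_k))$ is a nonnegative supermartingale. Ville's inequality with $\mu=x/(2\bar v)$ gives $\mathbb P(\max_{t\le T}\|Z_t\|\ge x)\le c_q^{-1}e^{-x^2/(8\bar v)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rate}]
(a) Constants may depend on $t_1$, $L$, $\Theta$, $\rho$ and the SDP, but not on $T$ or $\delta$. Write $\Gamma=\sqrt{T\log(2/\delta)}$. Lemma~\ref{lem:bounded} with $\fA=\cA(\Theta)$ gives, for $t_1<t<\tau$,
\begin{equation}\label{eq:reduce}
\|H_{t-1}\|,\|H_t\|\le r,\qquad \cE_t\le C,\qquad (t-t_1)\cE_t\le C\big(\|M_t\|+1+\|S_t\|\big).
\end{equation}
The last bound uses $\|\theta_t-\theta^*\|\le L\|S_t\|/t$, from \eqref{eq:lserr}. If $\log(2/\delta)>T$, the bound $\cE_t\le C$ already proves \eqref{eq:tail}. Assume from now on that $\log(2/\delta)\le T$.

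For $t\ge t_1$, let $\chi_t$ be the indicator of $\{t<\tau,\ L^{-1}I\preceq\Phi_{t+1}\preceq LI\}$. It is $\cF_t$-measurable and equals one if $t+1<\tau$. Considering the last index with $\chi_k=1$ shows that
\begin{equation}\label{eq:energy}
\sum_{t_1\le k<t}\chi_k\|\phi_k\|^2\le(n+m)Lt\qquad\text{for every }t.
\end{equation}

\emph{Step 1: the innovation.} Let $\mathcal D_t$ be the derivative of $\theta\mapsto\cT_{\cA(\theta)}(H_t)$ at $\theta_t$. By \eqref{eq:T}, the first two derivatives of this map are bounded on $\Theta$, uniformly over $\|H_t\|\le r$. With $d_t'$ from \eqref{eq:lsrec}, set
\[
\zeta_t:=\chi_t\,(t+1-t_1)\,\mathcal D_t[d_t'] .
\]
This is an $\cF_t$-measurable linear map applied to $w_t$. Given $\cF_t$, it is therefore centered Gaussian, with covariance at most $C\chi_t\|\phi_t\|^2I$.

Suppose that $t+1<\tau$. Then $\theta_t,\theta_{t+1}\in\Theta$, and
\[
\|d_t'\|\le\frac{L\|w_t\|\|\phi_t\|}{t+1},\qquad \|d_t''\|\le\frac{L\|\theta_t-\theta^*\|\|\phi_t\|^2}{t+1}\le C .
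\]
Taylor's theorem gives $\|\xi_t-\mathcal D_t[d_t']\|\le C(\|d_t''\|+\|d_t'\|^2)$. Hence $(t+1-t_1)\xi_t=\zeta_t+\psi_t$, where
\begin{equation}\label{eq:psi}
\|\psi_t\|\le C\|\theta_t-\theta^*\|\|\phi_t\|^2+Ca_t\|w_t\|^2,\qquad a_t:=\frac{\chi_t\|\phi_t\|^2}{t+1}.
\end{equation}

\emph{Step 2: separating the remainder.} For $t>t_1$ define the $\cF_t$-measurable linear map $\mathcal Q_t:\mathbb S\times\R\to\mathbb S$ by
\[
\mathcal Q_t(Z,x):=\chi_t\,\frac{\ip{M_t}Z+rx}{\|M_t\|^2+r^2}\,N_t .
\]
By Lemma~\ref{lem:key}, its operator norm is at most one. Also $\mathcal Q_t(M_t,r)=N_t$ when $\chi_t=1$. Set $Z_{t_1+1}=0$ and $Z_{t+1}=\mathcal Q_t(Z_t,r)+\zeta_t$. For $t+1<\tau$, \eqref{eq:key} gives $M_{t+1}-Z_{t+1}=\mathcal Q_t(M_t-Z_t,0)+\psi_t$. Since $\|M_{t_1+1}\|\le3r$,
\begin{equation}\label{eq:split}
\|M_t\|\le\|Z_t\|+3r+\sum_{t_1<k<t}\|\psi_k\|\qquad(t_1<t<\tau).
\end{equation}
By \eqref{eq:energy}, Lemma~\ref{lem:conc} applies to $Z_t$ with $\bar v=CT$. Thus $\max_{t\le T}\|Z_t\|\le C\Gamma$ with probability at least $1-\delta/4$.

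\emph{Step 3: the first term of \eqref{eq:psi}.} For $t_1\le t<\tau$ we have $S_t=S_{t_1}+\sum_{t_1\le k<t}\chi_k\eta_k^{-1}w_k\phi_k^\top$, and $\|S_{t_1}\|\le C$ by \eqref{eq:tau} and \eqref{eq:lserr}. Let $T_i=2^{-i}T$ for those $i\ge0$ with $T_i\ge t_1$. Apply Lemma~\ref{lem:conc} to the sum, with $r=0$, horizon $\lfloor T_i\rfloor$ and failure probability $2^{-i-2}\delta$. With probability at least $1-\delta/2$, for all such $i$,
\begin{equation}\label{eq:S}
\max_{t_1\le t\le T_i,\ t<\tau}\|S_t\|\le C\,2^{-i/2}\sqrt{i+1}\;\Gamma .
\end{equation}
For $T_i/2<k\le T_i$ with $t_1\le k<\tau$, we have $\|\theta_k-\theta^*\|\le2L\|S_k\|/T_i$. By \eqref{eq:energy}, the sum of $\chi_k\|\phi_k\|^2$ over these $k$ is at most $CT_i$. Summing over $i$ gives
\[
\sum_{t_1<k<T}\chi_k\|\theta_k-\theta^*\|\|\phi_k\|^2\le C\Gamma\sum_{i\ge0}2^{-i/2}\sqrt{i+1}\le C\Gamma .
\]

\emph{Step 4: the second term of \eqref{eq:psi}.} By \eqref{eq:energy}, $a_k\le(n+m)L$, and a dyadic sum gives $\sum_{k<T}a_k\le C\log(2T)$. For $\mu=1/(4(n+m)L)$,
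\[
\mathbb E\big[e^{\mu a_k\|w_k\|^2}\mid\cF_k\big]=(1-2\mu a_k)^{-n/2}\le e^{2n\mu a_k}.
\]
So $\exp(\mu\sum_{k<T}a_k(\|w_k\|^2-2n))$ has mean at most one. By Markov's inequality, with probability at least $1-\delta/4$,
\[
\sum_{k<T}a_k\|w_k\|^2\le C\log(2T)+\mu^{-1}\log(4/\delta)\le C\Gamma .
\]

Steps 2--4 bound the right side of \eqref{eq:split} by $C\Gamma$ for $t\le T$, with probability at least $1-\delta$. Combining this with \eqref{eq:reduce} and the case $i=0$ of \eqref{eq:S} proves \eqref{eq:tail}.

(b) By \eqref{eq:lserr} and \eqref{eq:slln}, $\theta_t\to\theta^*$ almost surely on $\Omega_{\rm PE}$. Up to a null set, $\Omega_{\rm PE}$ is therefore the countable union of the events $\{\tau(t_1,L)=\infty\}$ over integers $t_1$ and $L$. Given $\varepsilon>0$, finitely many of them cover $\Omega_{\rm PE}$ up to probability $\varepsilon$. Applying (a) with $T=t$ to each of these proves the $O_p$ bound.

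Next fix $(t_1,L)$ and apply (a) with $T=2^i$ and $\delta=i^{-2}$. By the Borel--Cantelli lemma, almost surely on $\{\tau=\infty\}$, we have $\cE_t\le C\sqrt{2^{-i}\log i}$ for all large $i$ and all $2^{i-1}<t\le2^i$. This is the almost sure bound.
\end{proof}

The same union and Lemma~\ref{lem:bounded} show that $z_t$ and $H_t$ are bounded almost surely on $\Omega_{\rm PE}$.

\subsection{Proof of Lemma~\ref{lem:cost}}

\begin{proof}
Every limit point of $z_t$ is feasible and has cost $f^*$, so $\operatorname{dist}(z_t,\cZ^*)\to0$. Fix a compact neighborhood $\mathcal U_0\subset\mathcal U$ of $\cZ^*$. Both $\cM$ and $J\circ\cM$ are Lipschitz on it. Eventually $z_t\in\mathcal U_0$, and since $\ell_t\to\infty$, eventually $K_t=\cM(z_t)\in\cM(\mathcal U_0)$ in either mode.

Choose $z^\circ$ and $a>0$ with $\cA_*z^\circ-b\succeq aI$. For large $t$, set $\alpha=\cE_t/a\le1$ and $z'=(1-\alpha)z_t+\alpha z^\circ$. Then $z'\in\mathcal U_0$, $\cA_*z'-b\succeq0$ and $\|z'-z_t\|\le C\cE_t$. Hence
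\[
J(K_t)\le J(\cM(z'))+C\cE_t\le c^\top z'+C\cE_t\le f^*+C\cE_t .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:loop}}

\begin{proof}
The order of the argument is the classical one: excitation, consistency, and then stability (see, e.g., \cite{guo}).

\emph{Step 1: excitation without stability.} We show that, for some constants $c_1,p>0$, almost surely
\begin{equation}\label{eq:weakpe}
\lambda_{\min}(V_t)\ge c_1t\,\ell_t^{-2p}\qquad\text{for all large }t.
\end{equation}
Fix $t$, write $\ell=\ell_t$, and take $k>t_0$ with $k+n<t$. Choose a constant $\beta$ such that the event
\[
\mathcal B_k=\{\|e_j\|\le\beta\text{ and }\|w_j\|\le\beta\text{ for }k\le j\le k+n\}
\]
has probability at least $0.9$. By \eqref{eq:guard}, $\|x_j\|\le\ell\eta_j$, $\|K_j\|_2\le\ell$ and $\eta_{j+1}\le\max\{1,\|x_{j+1}\|\}$. So there is a constant $C_0\ge1$ such that, with $\kappa=C_0\ell^2$, on $\mathcal B_k$ we have
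\begin{equation}\label{eq:growth}
\|u_j\|\le\kappa\eta_j,\qquad\eta_{j+1}\le\kappa\eta_j\qquad(k\le j\le k+n).
\end{equation}

Fix a unit vector $v=(v_u,v_x)\in\R^{m+n}$. Put $g_0=v_u$ and $g_j=(A^{j-1}B)^\top v_x$ for $1\le j\le n$. By controllability, $\max_j\|g_j\|\ge c_0>0$ uniformly in $v$. Let $\varepsilon=1/(4n\kappa^{n+1})$, and let $i\in\{0,\dots,n\}$ maximize $\varepsilon^i\|g_i\|$. Then $\|g_i\|\ge c_0\varepsilon^n$, and $\|g_j\|\le\varepsilon\|g_i\|$ for $j<i$. Unrolling \eqref{eq:plant} gives
\[
\eta_{k+i}\,v^\top\phi_{k+i}=\Xi+\eta_kg_i^\top e_k+\sum_{j<i}g_j^\top u_{k+i-j},
\]
where $\Xi$ is determined by $\cF_k^-$ and $w_k,\dots,w_{k+i-1}$. These are independent of $e_k$. Given $\cF_k^-$, the probability that $|\Xi+\eta_kg_i^\top e_k|<\eta_k\|g_i\|/2$ is thus at most $1/\sqrt{2\pi}<0.4$. On $\mathcal B_k$, \eqref{eq:growth} bounds the last sum in absolute value by $n\varepsilon\kappa^{n+1}\eta_k\|g_i\|=\eta_k\|g_i\|/4$, and gives $\eta_{k+i}\le\kappa^n\eta_k$. Therefore, with conditional probability at least $1/2$,
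\[
\max_{0\le j\le n}|v^\top\phi_{k+j}|\ge\frac{c_0\varepsilon^n}{4\kappa^n}=c_2\ell^{-p},\qquad p=2n(n+2),
\]
where $c_2>0$ is a constant.

Split the times between $t_0$ and $t$ into disjoint blocks of length $n+1$. The Azuma--Hoeffding inequality gives constants $c_3,c_4>0$ such that $\mathbb P(v^\top V_tv<c_3t\ell_t^{-2p})\le e^{-c_4t}$ for large $t$, uniformly in $v$. The unit sphere has a $(1/t)$-net with at most $(3t)^{n+m}$ points. By the Borel--Cantelli lemma, almost surely for all large $t$, the bound $v^\top V_tv\ge c_3t\ell_t^{-2p}$ holds on the whole net. Since $\|\phi_k\|\le2\ell_k^2+\|e_k\|$, we have $\|V_t\|_2=O(t\ell_t^4)$ almost surely. Passing from the net to the sphere thus costs $O(\ell_t^4)$, and \eqref{eq:weakpe} follows.

\emph{Step 2: consistency.} The online increments of $S_t$ are martingale differences with second moments $O(\ell_k^4)$. Since $\sum_k\ell_k^4k^{-4/3}<\infty$, we get $S_t=o(t^{2/3})$ almost surely. By \eqref{eq:lserr} and \eqref{eq:weakpe}, $\theta_t\to\theta^*$ almost surely.

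Fix such a path. Then $\DOS_t\to0$, $\SRG_t\to0$, and $\theta_t\in\Theta$ from some time on. Lemma~\ref{lem:bounded} and Theorem~\ref{th:det}(a) are deterministic, so we may start them at that time. They show that $z_t$ and $H_t$ are bounded and that $\limsup_t\cE_t\le C/\sqrt h$ for every $h$. Hence $\cE_t\to0$. By \eqref{eq:res}, $\Delta_t\to0$, and by \eqref{eq:z}, $z_{t+1}-z_t\to0$. Lemma~\ref{lem:cost} and its proof now show that eventually $K_t=\cM(z_t)$ lies in a compact set $\mathcal K$ of stabilizing gains, and that $K_{t+1}-K_t\to0$.

\emph{Step 3: stability.} We use the standard argument for slowly varying systems \cite{desoer}. The solution of $P(K)=I+A_K^\top P(K)A_K$ is uniformly continuous on $\mathcal K$, and $I\preceq P(K)\preceq\bar pI$ there. Let $\nu_t=(x_t^\top P(K_t)x_t)^{1/2}$. We have $P(K_{t+1})\preceq(1+o(1))P(K_t)$ and $\eta_t\le1+\nu_t/\ell_t$, so
\[
\nu_{t+1}\le(1+o(1))\Big[\sqrt{1-1/\bar p}\;\nu_t+C\|e_t\|\Big(1+\frac{\nu_t}{\ell_t}\Big)+C\|w_t\|\Big].
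\]
Almost surely $\|e_t\|+\|w_t\|=O(\sqrt{\log t})=o(\ell_t)$. Hence, for some $\alpha<1$ and all large $t$,
\[
\nu_{t+1}\le\alpha\nu_t+C(\|e_t\|+\|w_t\|).
\]
It follows that $\|x_t\|=O(\sqrt{\log t})$, so $\eta_t=1$ eventually. This proves (a). By the strong law of large numbers, the same recursion gives $\sum_{k<t}\|x_k\|^2=O(t)$. Thus $\Phi_t$ is bounded.

\emph{Step 4: uniform excitation.} The finitely many rescaled samples contribute $o(1)$ to $\Phi_t$. Expand $x_{k+1}=(Ax_k+Bu_k)+w_k$ and apply \eqref{eq:slln} to the cross terms. This gives $t^{-1}\sum_{k<t}x_kx_k^\top\succeq(1-o(1))I$. Expanding $u_k=K_kx_k+e_k$ in the same way gives, uniformly over unit vectors $v$,
\[
v^\top\Phi_tv=b_t(v)^2+\|v_u\|^2+o(1),\qquad b_t(v):=\Big(\frac1t\sum_{t_0<k<t}\big(v_x^\top x_k+v_u^\top K_kx_k\big)^2\Big)^{1/2}.
\]
By Minkowski's inequality, $(1-o(1))\|v_x\|\le b_t(v)+C\|v_u\|$. Hence $b_t(v)^2+\|v_u\|^2$ is bounded away from zero for large $t$, uniformly in $v$. So $\Omega_{\rm PE}$ occurs almost surely, which completes (b). The rates follow from Theorem~\ref{th:rate}(b) and Lemma~\ref{lem:cost}.
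\end{proof}

\subsection{Proof of Corollary~\ref{cor:lqr}}

\begin{proof}
The variables $\Sigma,Y,W$ appear as blocks of \eqref{eq:lqr}, so $\cA(\theta)$ is always injective. By Schur complements, a point is feasible exactly when $\Sigma\succ0$ and $K=Y\Sigma^{-1}$ satisfies $\Sigma\succeq I+A_K\Sigma A_K^\top$ and $W\succeq K\Sigma K^\top$. Such a $K$ is stabilizing, and $J(K)$ is at most the cost. Equality holds for $\Sigma=\Sigma_K$ and $W=K\Sigma K^\top$. For a stabilizing $K$, the choice $\Sigma=2\Sigma_K$, $Y=K\Sigma$, $W=K\Sigma K^\top+I$ is strictly feasible. Sublevel sets are compact because $Q,R\succ0$, and $J$ is smooth on the stabilizing gains. Both assumptions follow, with $\mathcal U=\{\Sigma\succ0,\ Y\Sigma^{-1}\text{ stabilizing}\}$.

By Theorems~\ref{th:rate} and~\ref{th:loop}, it remains to show that $J(K_t)-f^*=O(\cE_t^2)$ almost surely on $\Omega_{\rm PE}$. Fix a path on which the iterates are bounded and $\cE_t\to0$. Take $t$ large, write $K=K_t$, and let $\approx$ denote equality up to $O(\cE_t)$. Write the two blocks of $\lambda_{t-1}$ as
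\[
\begin{bmatrix}P&-G_1\\-G_1^\top&U_1\end{bmatrix},\qquad\begin{bmatrix}R'&-G_2\\-G_2^\top&U_2\end{bmatrix}.
\]
The relation $\cA_*^\top\lambda_{t-1}\approx c$ reads
\[
R'\approx R,\qquad B^\top G_1+G_2\approx0,\qquad Q\approx P+U_1+U_2-A^\top G_1-G_1^\top A .
\]
Since $\lambda_{t-1}s_{t-1}=0$, we also have $\lambda_{t-1}(\cA_*z_t-b)\approx0$. Take the second block column of each block and multiply on the right by $\Sigma^{-1}$, which is bounded for large $t$. This gives
\[
G_1\approx PA_K,\qquad U_1\approx A_K^\top PA_K,\qquad G_2\approx RK,\qquad U_2\approx K^\top RK .
\]
Since $A=A_K-BK$, we get $A^\top G_1\approx A_K^\top PA_K+K^\top RK$. Therefore
\[
P\approx Q+K^\top RK+A_K^\top PA_K,\qquad RK+B^\top PA_K\approx0 .
\]
Let $P_K$ solve the first relation exactly. As $K$ lies in a compact set of stabilizing gains, $P\approx P_K$. Hence $E_K:=RK+B^\top P_KA_K\approx0$. The gradient dominance inequality of \cite{fazel} states that
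\[
J(K)-f^*\le\frac{\|\Sigma_{K^*}\|_2}{\lambda_{\min}(R)}\|E_K\|^2
\]
for every stabilizing $K$, where $K^*$ is the optimal gain. This proves the claim.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:hinf}}

\begin{proof}
The blocks $X$, $\sqrt RY$ and $\gamma I$ determine the variables, so $\cA(\theta)$ is always injective. At a feasible point, the second and fifth block rows and columns give $\gamma>0$ and $X\succeq I/\gamma$. With $P=X^{-1}$ and $K=YP$, Schur complements give, for all $x$ and $w$,
\[
(A_Kx+w)^\top P(A_Kx+w)-x^\top Px\le\gamma\|w\|^2-\gamma^{-1}x^\top(Q+K^\top RK)x .
\]
Setting $w=0$ shows that $K$ is stabilizing and that $Q+K^\top RK\preceq\gamma P\preceq\gamma^2I$. So sublevel sets are compact. Summing the inequality along a trajectory shows that $J(K)\le\gamma$.

Conversely, for each stabilizing $K$ and each $\gamma>J(K)$, the bounded real lemma \cite{gahinet} provides $X$ such that $(X,KX,\gamma)$ is strictly feasible. Thus $\cA_*$ is well posed and $\inf J=f^*$. Finally, $J$ is locally Lipschitz on the stabilizing gains, because $G_K(\zeta)$ is smooth in $K$ uniformly over $|\zeta|=1$. Both assumptions hold with $\mathcal U=\{X\succ0,\ YX^{-1}\text{ stabilizing}\}$. Theorems~\ref{th:rate} and~\ref{th:loop} and Lemma~\ref{lem:cost} give the remaining claims.
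\end{proof}

\subsection{Proof of Proposition~\ref{prop:degenerate}}

\begin{proof}
Nearby plants are controllable because $B$ is invertible. Let $E=[I-A\ \ {-B}]$. At the base plant, $EE^\top=\mathrm{diag}(5/16,2)$. Nearby, the least eigenvalue $\nu$ of $EE^\top$ is simple and has a continuous unit eigenvector $v$. Every stabilizing $K$ satisfies $EG_K(1)=I$. Thus $G_K(1)^\top E^\top v=v$, and since $\|E^\top v\|^2=\nu$, we get $J(K)\ge\nu^{-1/2}$.

Write $E^\top v/\nu=(\bar x,\bar u)$. If $K\bar x=\bar u$, then $(I-A_K)\bar x=v$, so $G_K(1)v=E^\top v/\nu$ and $G_K(1)^\top G_K(1)v=v/\nu$. For such $K$, the number $\nu^{-1/2}$ is a singular value of $G_K(1)$.

At the base plant, $\bar x\neq0$ and $K_0=\mathrm{diag}(-\frac12,0)$ satisfies $K_0\bar x=\bar u$. The squared singular values of $G_{K_0}(e^{\mathrm i\omega})$ are
\[
\frac{5/4}{|e^{\mathrm i\omega}-3/8|^2}\qquad\text{and}\qquad1 .
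\]
So $\omega\mapsto\|G_{K_0}(e^{\mathrm i\omega})\|_2^2$ has its unique maximum on $[-\pi,\pi]$ at $\omega=0$, with value $16/5=1/\nu$. At that point the top singular value is simple and the second derivative is negative. For real $(A,B,K)$ near the base triple, this function is even, is strictly concave on a fixed interval around zero, and stays below its value at zero outside that interval. Hence $J(K)=\|G_K(1)\|_2$. If also $K\bar x=\bar u$, this value is $\nu^{-1/2}$, because the other singular value is near one.

For plants near the base plant, the two-dimensional affine set $\{K:K\bar x=\bar u\}$ passes near $K_0$. It therefore contains infinitely many optimal gains. For each of them, take feasible points $(X,KX,\gamma)$ with $\gamma\downarrow f^*$. By compactness of sublevel sets, a limit point solves \eqref{eq:hinf} and has gain $K$. So \eqref{eq:hinf} has infinitely many solutions, which primal-dual nondegeneracy would exclude.
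\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}

\begin{proof}
Let $\mu=|a+K|$. For $\mu<1$, $J(K)=\sqrt{1+K^2}/(1-\mu)$. The function $\log\sqrt{1+K^2}$ is $\frac12$-Lipschitz and $1/(1-\mu)\ge e^\mu$, so $J(K)\ge\sqrt{1+a^2}\,e^{\mu/2}$. Hence $f^*=J(-a)=\sqrt{1+a^2}$, and $J(K)-f^*\ge|a+K|/2$ for all $K$.

Let $E$ be the set in the statement, $h=t^{-1/2}$, and $q_t(a)=\mathbb P_a(|a+K_t|\ge h/2)$. Then $q_t(a)\to0$ for $a\in E$. The set $E$ is measurable and is the union, over positive integers $M$, of
\[
E_M=\Big\{a\in E\cap[-M,M]:\ \mathbb P_a\Big(\sum_{k<t}x_k^2\le Mt\Big)\ge\tfrac34\ \text{ for all }t\Big\}.
\]
Fix $a\in E_M$, write $w_k=x_{k+1}-ax_k-u_k$, and consider the event
\[
\mathcal B=\Big\{|a+K_t|<h/2,\quad\sum_{k<t}x_k^2\le Mt,\quad\Big|\sum_{k<t}x_kw_k\Big|\le2\sqrt{Mt}\Big\}.
\]
Under $\mathbb P_a$, the sum $\sum_{k<t}x_kw_k\mathbf 1\{\sum_{j\le k}x_j^2\le Mt\}$ has second moment at most $Mt$. Chebyshev's inequality then gives $\mathbb P_a(\mathcal B)\ge\frac12-q_t(a)$.

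Up to time $t$, the likelihood ratio of $\mathbb P_{a+h}$ to $\mathbb P_a$ is $\exp(h\sum_{k<t}x_kw_k-\frac{h^2}2\sum_{k<t}x_k^2)$. On $\mathcal B$ it is at least $c_M:=e^{-2\sqrt M-M/2}$, and also $|a+h+K_t|>h/2$. Therefore
\[
q_t(a+h)\ge c_M\big(\tfrac12-q_t(a)\big)\qquad(a\in E_M).
\]
Integrate over $E_M$, and let $\operatorname{Leb}$ denote Lebesgue measure. By dominated convergence, the right side tends to $c_M\operatorname{Leb}(E_M)/2$. The left side is at most $\int_{E_M}q_t+\operatorname{Leb}((E_M+h)\setminus E_M)$. This tends to zero, by dominated convergence and the continuity of translation in $L^1$. Hence $\operatorname{Leb}(E_M)=0$ for every $M$.
\end{proof}

\end{document}
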